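\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsthm,amssymb,amsmath,algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\AF}{\mathit{AF}}
\newcommand{\Ar}{\mathit{Ar}}
\newcommand{\att}{\mathit{att}}
\newcommand{\inn}{\mathtt{in}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\undec}{\mathtt{undec}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Ex}{\mathit{Ex}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\wait}{\mathtt{wait}}
\newcommand{\best}{\mathtt{best}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Strong Admissibility: Size Guarantees in Linear Time,\\
and Nearly Matching Limits under Randomised ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strongly admissible labelling explains why an argument belongs to the
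grounded extension, and one would like this explanation to be small. Caminada
and Harikrishnan construct such a labelling in cubic time, with no bound on how
far its size is from the minimum size $k$. For a framework with $n$ arguments,
we give a linear-time algorithm whose output is never bigger than theirs, has
size $O(3^{k/3})$, and is therefore within a factor $O(n/\log n)$ of the
minimum. For every $t\ge2$, a second algorithm comes within a factor $2^{k/t}$
of the minimum in time $n^{O(t\log t)}$. Assuming the randomised Exponential
Time Hypothesis (ETH), these guarantees are close to the best possible, even for
acyclic frameworks. The exponent $t\log t$ is optimal up to a power of $\log t$,
no polynomial algorithm meets a computable size bound of the form $2^{o(k)}$,
and no polynomial algorithm is always within a factor $n/2^{(\log\log n)^{13}}$
of the minimum.
\end{abstract}

\section{Introduction}\label{sec-intro}

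A user who asks why an argument is accepted under grounded semantics rarely
needs to see the whole grounded labelling. Any \emph{strongly admissible}
labelling that accepts the argument will do. Strong admissibility goes back to
Baroni and Giacomin \cite{BG07}, and its labelling form was developed by
Caminada and Dunne \cite{CD19}. The size of a labelling is the number of
arguments it labels $\inn$ or $\out$.

Finding an explanation of minimum size is intractable \cite{CD20,DW20}, and
Dvo\v{r}\'ak and Wallner \cite{DW20} showed that for strongly admissible sets
every constant approximation factor is NP-hard. Caminada and Harikrishnan
\cite{CH22,CH25} therefore proposed to build part of the grounded labelling and
then prune it. Their main result \cite[Theorems 20 and 21]{CH22} is that this
yields a strongly admissible labelling, with its min-max numbering, in time
$O(n^3)$. The output is close to the minimum on benchmarks, but it can have size
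$n-4$ when the minimum is $7$ (Section \ref{sec-alg1}).

This leaves the question of what an efficient algorithm can guarantee. Write $n$
for the number of arguments, $m$ for the number of attacks and $k$ for the
minimum size of a strongly admissible labelling that accepts the given argument.
We prove the following.
\begin{enumerate}
\item[(1)] In time $O(n+m)$ one can find such a labelling, with its min-max
numbering, of size at most $2\cdot3^{(k-1)/3}-1$. It is within a factor
$n/\log(n+1)$ of the minimum and no bigger than the output of \cite{CH22}
(Theorem \ref{th-alg3}).
\item[(2)] For every $t\ge2$, the factor $2^{k/t}$ can be achieved in time
$n^{O(t\log t)}$ (Theorem \ref{th-alg2}). So the factor $(1+\varepsilon)^k$ can
be achieved in polynomial time for every fixed $\varepsilon>0$.
\item[(3)] Under the randomised Exponential Time Hypothesis (rETH), there is a
constant $C$ such that the factor $2^{k/t}$ cannot be achieved in time
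$n^{O(t/\log^Ct)}$. Moreover, no computable size bound $2^{o(k)}$ can be achieved
in polynomial time. Both statements remain true if the runtime is multiplied by
any computable function of $k$ (Theorem \ref{th-runtime}).
\item[(4)] Under rETH, the factor $n/2^{(\log\log n)^{13}}$ cannot be achieved in
polynomial time (Theorem \ref{th-ratio}). For comparison, the factor in (1) is at
most $n/2^{\log\log n}$.
\end{enumerate}

Outside argumentation, the closest results we know of concern shortest proofs
and monotone circuits. Alekhnovich et al.\ \cite{ABMP01} and Dinur and Safra
\cite{DS04} obtained hardness factors $2^{\log^{1-o(1)}n}$ for minimum proof
length and for the minimum monotone satisfying assignment. For the latter
problem, Marx \cite{Mar13} ruled out, under a standard assumption, every
fixed-parameter guarantee that depends on the optimum alone; see also
\cite{GLRZ26}. There, only the inputs of the circuit are paid for. A labelling
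also pays for every intermediate step. This makes (1) and (2) possible, and it
means that a reduction proving (3) has to keep the entire derivation short.

Section \ref{sec-prelim} recalls the definitions. Section \ref{sec-alg} presents
the algorithms and proves (1) and (2). Section \ref{sec-lower}, which contains
most of the work, proves (3) and (4). Section \ref{sec-discussion} discusses what
remains open.

\section{Preliminaries}\label{sec-prelim}

Logarithms are to base 2. Runtimes refer to the usual random access machine,
with frameworks given by adjacency lists.

\begin{definition}[\cite{Dun95}]
An \emph{argumentation framework} $\AF=(\Ar,\att)$ is a finite directed graph.
Its vertices are called arguments and its edges attacks. We write $x^-$ for the
set of attackers of $x$, and $x^+$ for the set of arguments that $x$ attacks. A
set \emph{defends} $x$ if it contains an attacker of each member of $x^-$. The
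\emph{grounded extension} $\In$ is the least set that contains every argument it
defends. We write $\Out$ for the set of arguments attacked by a member of $\In$.
\end{definition}

\begin{definition}[\cite{CD19}]\label{def-adm}
A \emph{labelling} maps each argument to $\inn$, $\out$ or $\undec$. It is
\emph{admissible at $x$} if the following two conditions hold:
\begin{itemize}
\item if $x$ is labelled $\inn$, then all attackers of $x$ are labelled $\out$;
\item if $x$ is labelled $\out$, then some attacker of $x$ is labelled $\inn$.
\end{itemize}
It is \emph{admissible} if it is admissible at every argument. Its \emph{domain}
is the set of arguments labelled $\inn$ or $\out$, and its \emph{size} is the
cardinality of its domain.
\end{definition}

\begin{definition}[\cite{CD19}]
The \emph{min-max numbering} of an admissible labelling is the unique map from
its domain to $\mathbb N\cup\{\infty\}$ with the following properties. The number
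of an $\inn$ argument is one more than the largest number of its attackers (and
is $1$ if there are none). The number of an $\out$ argument is one more than the
least number of its $\inn$ attackers. The labelling is \emph{strongly admissible}
if all numbers are finite.
\end{definition}

In an acyclic framework every admissible labelling is strongly admissible, by
induction along a topological order. In any framework, a strongly admissible
labelling uses $\inn$ only on $\In$ and $\out$ only on $\Out$ \cite{CD19}. It is
therefore determined by its domain, and we will mostly work with domains.

\begin{definition}\label{def-expl}
An \emph{explanation} is a set $S\subseteq\In\cup\Out$ that can be listed so that
each member of $S\cap\In$ is preceded by all its attackers, and each member of
$S\cap\Out$ is preceded by an attacker from $\In$. It is an explanation
\emph{for} $A$ if $A\in S\cap\In$.
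\end{definition}

\begin{lemma}\label{lem-expl}
The explanations are exactly the domains of the strongly admissible labellings,
and they are closed under union. Given an explanation, its labelling and min-max
numbering can be computed in time $O(n+m)$.
\end{lemma}

\begin{proof}
Sorting the domain of a strongly admissible labelling by min-max number gives a
list as required. Conversely, an explanation $S$ defines an admissible labelling,
and induction along the list shows that its numbers are finite. For a union,
concatenate the lists and keep first occurrences. Finally, on the subframework
induced by $S$, the labelling is strongly admissible, has the same numbering and
has no $\undec$ arguments. So it is the grounded labelling of that subframework,
and the procedure of \cite[Lemma 9]{CH22} computes it with its numbering. After
initialisation, that procedure inspects each attack at most once.
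\end{proof}

From now on the input consists of $\AF$ and a \emph{main argument} $A\in\In$, and
$k$ is the minimum size of an explanation for $A$. An algorithm has \emph{ratio}
$\rho$ if it always returns an explanation for $A$ of size at most $\rho k$. The
algorithms are not told $k$.

\section{The Algorithms}\label{sec-alg}

Algorithm \ref{alg-linear} runs in linear time. Algorithm \ref{alg-blocks} spends
more time to obtain a better ratio. Algorithm 3 combines Algorithm
\ref{alg-linear} with the method of \cite{CH22}.

The analyses share some notation. Fix an explanation $S^*$ for $A$ of size $k$,
listed as in Definition \ref{def-expl}. The list ends with $A$, since every
initial segment is an explanation. Let $x_1,\dots,x_p=A$ be the members of
$S^*\cap\In$ in order. \emph{Assign} each member of $S^*\cap\Out$ to the first
$x_j$ that attacks it, and let $o_j$ be the number of arguments assigned to
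$x_j$. Then $p+\sum_jo_j=k$, and every attacker of $x_i$ is assigned to some
$x_j$ with $j<i$. We will also use the telescoping identity
\begin{equation}\label{eq-tele}
1+\sum_{j<i}u_j\prod_{l<j}(1+u_l)=\prod_{j<i}(1+u_j).
\end{equation}

\subsection{Algorithm \ref{alg-linear}}\label{sec-alg1}

The method of \cite{CH22}, which builds on \cite{NAD21}, answers each attacker
with a defender of least min-max number. That number measures the depth of a
defence. We measure instead the size of the defence when it is unfolded into a
tree. Minimising this quantity is an instance of Knuth's generalisation of
Dijkstra's algorithm \cite{Knu77}. As no explanation is bigger than $n$, we can
cap all costs at $n$ and use Dial's buckets \cite{Dia69} as the priority queue.

\begin{algorithm}[ht]
\caption{Construct an explanation for $A$ in linear time.}\label{alg-linear}
\begin{algorithmic}[1]
\For{each $X\in\Ar$}
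  \State $\wait(X)\gets|X^-|$; $\cost(X)\gets1$; $\best(X)\gets$ undefined
  \State \textbf{if} $\wait(X)=0$ \textbf{then} put $X$ in bucket $1$
\EndFor
\For{$i=1,\dots,n$}
  \While{bucket $i$ is not empty}
    \State remove an argument $X$ from bucket $i$
    \For{each $Y\in X^+$ with $\best(Y)$ undefined}
      \State $\best(Y)\gets X$
      \For{each $Z\in Y^+$}
        \State $\cost(Z)\gets\min(n,\ \cost(Z)+1+\cost(X))$
        \State $\wait(Z)\gets\wait(Z)-1$
        \State \textbf{if} $\wait(Z)=0$ \textbf{then} put $Z$ in bucket $\cost(Z)$
      \EndFor
    \EndFor
  \EndWhile
\EndFor
\State \Return the arguments reachable from $A$ by steps from $X\in\In$ to a
member of $X^-$ and from $Y\in\Out$ to $\best(Y)$
\end{algorithmic}
\end{algorithm}

For an example, let $r\ge3$ and take the framework with $n=r+8$ arguments and
attacks
\[
H\to I_j\to C\quad(1\le j\le r),\qquad C\to B\to A,\qquad
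H\to G\to F\to E\to D\to B.
\]
In the grounded labelling, $C$ has min-max number 3 and $D$ has number 5. The
method of \cite{CH22} answers $B$ with $C$ and returns
$\{A,B,C,I_1,\dots,I_r,H\}$, of size $n-4$. Algorithm \ref{alg-linear} finds
$\cost(C)\ge7$ and $\cost(D)=5$. It returns $\{A,B,D,E,F,G,H\}$, which has the
minimum size 7.

We first establish what the algorithm computes.

\begin{lemma}\label{lem-alg1}
Algorithm \ref{alg-linear} runs in time $O(n+m)$ and returns an explanation for
$A$ of size at most $\cost(A)$. For each $y\in\Out$, the argument $\best(y)$ has
least cost in $y^-\cap\In$. For each $x\in\In$,
\begin{equation}\label{eq-cost}
\cost(x)=\min\Bigl(n,\ 1+\sum_{y\in x^-}\bigl(1+\cost(\best(y))\bigr)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
An argument enters a bucket when all its attackers have been given a $\best$
value and processed. This happens at most once, and its cost does not change
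afterwards. The loops therefore inspect each attack at most twice, and the last
line is a graph search. This gives the runtime.

An argument that enters while bucket $i$ is being processed has cost at least
$i$. So all arguments that enter are removed, in order of non-decreasing cost.
Each of them is defended by arguments removed earlier, and the set of all of them
contains every argument it defends. Hence this set is $\In$. The claim about
$\best$ and equation \eqref{eq-cost} follow.

By recursion on the order of removal, define
$\Ex(x)=\{x\}\cup x^-\cup\bigcup_{y\in x^-}\Ex(\best(y))$. By induction, $\Ex(x)$
is an explanation for $x$, and \eqref{eq-cost} together with $|\Ex(x)|\le n$ gives
$|\Ex(x)|\le\cost(x)$. The output is $\Ex(A)$.
\end{proof}

\begin{theorem}\label{th-alg1}
The output of Algorithm \ref{alg-linear} has size at most
$2\cdot3^{(k-1)/3}-1$. In particular, the algorithm has ratio $n/\log(n+1)$.
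\end{theorem}

\begin{proof}
Lemma \ref{lem-alg1} gives $1+\cost(x_i)\le2+\sum_{j<i}o_j(1+\cost(x_j))$. By
induction and \eqref{eq-tele}, $1+\cost(x_i)\le2\prod_{j<i}(1+o_j)$. Now take
$i=p$. We have $\sum_{j<p}(1+o_j)\le k-1$, and $u\le3^{u/3}$ for every positive
integer $u$. This proves the first claim. If the output has size $z$, it follows
that $z+1\le2^k$. Hence $z/k\le z/\log(z+1)\le n/\log(n+1)$.
\end{proof}

\subsection{Algorithm \ref{alg-blocks}}

The cost used above counts an argument again each time it is reused. Algorithm
\ref{alg-blocks} reduces this overcounting by trying out up to $t$ defenders at
once, so that reuse among them is free. We may assume that $t\le n$.

\begin{algorithm}[ht]
\caption{Construct an explanation for $A$ using blocks of length $t$.}
\label{alg-blocks}
\begin{algorithmic}[1]
\State compute $\In$ and $\Out$; set $\Ex(X)\gets\In\cup\Out$ for each $X\in\In$
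\For{each of $n$ rounds}
  \State for each $Y\in\Out$, let $\best(Y)$ be an $X\in Y^-\cap\In$ with least
         $|\Ex(X)|$
  \For{each sequence $X_1,\dots,X_r$ of members of $\In$ with $1\le r\le t$}
    \State $S\gets\emptyset$
    \For{$i=1,\dots,r$}
      \For{each $Y\in X_i^-$ that is attacked by none of $X_1,\dots,X_{i-1}$}
        \State $S\gets S\cup\Ex(\best(Y))$\label{line-old}
      \EndFor
      \State $S\gets S\cup X_i^-\cup\{X_i\}$\label{line-new}
    \EndFor
    \State \textbf{if} $|S|<|\Ex(X_r)|$ \textbf{then} $\Ex(X_r)\gets S$
  \EndFor
\EndFor
\State \Return $\Ex(A)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th-alg2}
Algorithm \ref{alg-blocks} runs in time $n^{t+O(1)}$ and has ratio $(t+1)^{k/t}$.
Consequently, for every $t\ge2$, ratio $2^{k/t}$ can be achieved in time
$n^{O(t\log t)}$.
\end{theorem}

\begin{proof}
The runtime is immediate. Just before line \ref{line-new}, every attacker of
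$X_i$ is attacked by a member of $S\cap\In$. So, by induction, $S$ is always an
explanation and $\Ex(x)$ is always an explanation for $x$.

Cut $x_1,\dots,x_p$ into $q=\lceil p/t\rceil\le n$ consecutive blocks of length at
most $t$. Let $u_j$ be the number of arguments assigned to members of block $j$,
and let $c_j=k\prod_{l<j}(1+u_l)$. We show by induction that from the end of round
$j$ onwards, $|\Ex(x)|\le c_j$ for all $x$ in block $j$. Note that $|\Ex(x)|$
never increases.

In round $j$ the algorithm tries the initial segment of block $j$ that ends with
$x$. For this sequence, line \ref{line-new} adds only members of $S^*$. Any $Y$
that reaches line \ref{line-old} is assigned to a member of some block $l<j$, so
$|\Ex(\best(Y))|\le c_l$. Repeated occurrences of $Y$ add the same set. Hence
$|S|\le k+\sum_{l<j}u_lc_l=c_j$ by \eqref{eq-tele}, which completes the induction.

If $q=1$, the output has size $k$. Otherwise, the inequality of arithmetic and
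geometric means gives
\[
c_q/k\le\Bigl(1+\frac{k}{q-1}\Bigr)^{q-1}\le(1+t)^{k/t},
\]
because $q-1\le k/t$ and $(1+k/z)^z$ increases with $z$. For the last claim, use
block length $t'=\lceil4t\log t\rceil$. Then $t'+1\le t^4$, so
$(t'+1)^{1/t'}\le2^{1/t}$.
\end{proof}

\subsection{Algorithm 3}

To retain the benchmark behaviour reported in \cite{CH22}, our Algorithm 3 runs
both Algorithm \ref{alg-linear} and the construct-and-prune method
\cite[Algorithm 3]{CH22}. It keeps the smaller result and returns its labelling
and numbering.

\begin{theorem}\label{th-alg3}
Algorithm 3 can be implemented in time $O(n+m)$. It returns a strongly admissible
labelling that labels $A$ $\inn$, together with its min-max numbering. The size
of this labelling is at most $2\cdot3^{(k-1)/3}-1$, at most $kn/\log(n+1)$, and at
most that of the labelling returned by \cite[Algorithm 3]{CH22}.
\end{theorem}

\begin{proof}
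By Lemmas \ref{lem-expl} and \ref{lem-alg1} and Theorem \ref{th-alg1}, it remains
to run the method of \cite{CH22} in linear time. Its construction phase inspects
each attack at most once. In its pruning phase, skip every argument that this
phase has already labelled $\out$. The output does not change, because an
attacker of least number was included at the first visit. Each list of attackers
is then scanned a bounded number of times.
\end{proof}

\section{Lower Bounds}\label{sec-lower}

The hypothesis rETH states that for some $\varepsilon>0$, no randomised algorithm
with error probability at most $1/3$ decides 3-SAT on $N$ variables in time
$O(2^{\varepsilon N})$.

We reduce from constraint satisfaction. A \emph{CSP} $\Gamma$ has $M\ge4$
variables over an alphabet $\Sigma$. Each constraint involves two distinct
variables, and each variable occurs in at most $D$ constraints. We call $\Gamma$
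\emph{far} if every assignment violates at least $\gamma M$ constraints. The
constants $D$ and $\gamma$ are fixed by the following known results.

\begin{theorem}[\cite{ALMSS98,Din07,BKM25}]\label{th-known}
There are constants $D\in\mathbb N$, $0<\gamma\le1$ and $\zeta\ge1$ for which the
following hold.
\begin{enumerate}
\item A polynomial-time reduction maps 3-SAT formulas to CSPs over a fixed
alphabet. Satisfiable formulas give satisfiable CSPs, and unsatisfiable formulas
give far CSPs.
\item Under rETH, no randomised algorithm distinguishes satisfiable from far CSPs
in time $f(M)\,|\Sigma|^{O(M/\log^\zeta M)}$, for any computable $f$.
\end{enumerate}
\end{theorem}

Part 1 is the PCP theorem. Part 2 is the theorem of Bafna, Karthik and Minzer
\cite{BKM25}, which sharpens the exponent $M^{1-o(1)}$ of Guruswami et al.\
\cite{GLRSW24}. It is stated there under ETH, for $O(M)$ constraints and a constant
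gap. Being proved by a reduction from 3-SAT, it holds for randomised algorithms
under rETH. The standard expander replacement \cite{PY91,Din07} gives bounded
degree, while keeping the alphabet, $O(M)$ variables and a constant gap.

Our aim is a framework made of many identical layers, in which a labelling
selects a set of values for the variables of $\Gamma$ in each layer. If $\Gamma$
is satisfiable, one solution can serve in all layers. If $\Gamma$ is far, the
selected set has to grow from each layer to the next. The rate of growth must not
deteriorate as the set gets large, and we achieve this in two steps. We first thin
out the constraints at random, so that in a set that hardly grows, most values
have exactly one way of meeting each constraint. We then show that these unique
choices fit together into an assignment that violates few constraints.

Several ingredients have earlier sources. We use the hypercube routing of Valiant
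and Brebner \cite{VB81}; constraints are also routed through a complex in
\cite{BMV24}. The moment calculations are of the kind used for random CSPs with
large domains \cite{XL00}. Viewing lists of values as an approximate cover of a
complex follows Dinur and Meshulam \cite{DM22} and Gotlib and Kaufman \cite{GK22}.
The parameterised hardness of satisfying a CSP by lists is studied in
\cite{GRS24}.

\subsection{Thinning out the constraints}

Fix $\Gamma$ and an integer $d\ge1$. Let $h=\lceil\log M\rceil\ge2$, and identify
the variables with distinct vertices of the cube $V=\{0,1\}^h$, so that
$M\le|V|<2M$. Addition in $V$ is modulo 2, and $e_1,\dots,e_h$ are the unit
vectors. Put
\[
\Delta=6Dh^2,\qquad s=\lceil250h^3\Delta^2/\gamma\rceil=O(h^7),
\]
and let $Q$ be the least power of two with $Q\ge100\,|V|^2|\Sigma|\,2^d$.

For each constraint, on variables $u$ and $u'$, independently choose a uniform
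vertex $z\in V$. Walk from $u$ to $z$ and from $u'$ to $z$, correcting coordinates
from left to right. The set of visited vertices is the \emph{route} of the
constraint. It is connected in the cube. A \emph{scope} is a subset of $V$ that is
an edge of the cube, a square (two-dimensional face) or a route. Each scope has at
most $2h+1$ vertices. Let $\deg(v)\ge1$ be the number of scopes containing $v$.

\begin{lemma}\label{lem-route}
Except with probability at most $0.01/M$, each vertex $v$ lies on the routes of at
most $\Delta$ constraints and has $\deg(v)\le\Delta$.
\end{lemma}

\begin{proof}
A walk can be at $v$ after treating $j$ coordinates only if it starts at one of
$2^j$ vertices, and it is then there with probability $2^{-j}$. So the number of
constraints routed through $v$ is a sum of independent indicators with mean at
most $D(h+1)$. By the Chernoff bound, it reaches $6D(h+1)$ with probability at
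most $2^{-6D(h+1)}$. Take a union bound over the $2^h$ vertices, and note that
$h+\binom h2+6D(h+1)\le\Delta$.
\end{proof}

Fix routes with this property. A \emph{value} $a$ consists of a position
$\pos(a)\in V$, a symbol from $\Sigma$, and a \emph{tag} from
$\{1,\dots,Q^{s\deg(\pos(a))}\}$. A \emph{tuple} on a scope $c$ is a set of $|c|$
values, one at each position in $c$. We \emph{keep} each tuple $\theta$
independently with probability $Q^{-(s-1)|\theta|}$. A tuple on $c$ is
\emph{legal} if every tuple contained in it (itself included) is kept, and its
symbols satisfy all constraints of $\Gamma$ whose two variables lie in $c$. Thus a
tuple contained in a legal tuple is legal.

The tags give just enough freedom for a solution to survive.

\begin{lemma}\label{lem-complete}
Let $\Gamma$ be satisfiable. Except with probability at most $0.01/M$, there is a
set of values, one at each vertex, in which all tuples are legal.
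\end{lemma}

\begin{proof}
Fix the symbols according to a satisfying assignment, with arbitrary symbols at
unused vertices. Let $Z$ count the choices of tags $\tau=(\tau_v)_{v\in V}$ for
which the resulting tuple on every scope is kept. Two choices $\tau,\tau'$ give
the same tuple on $c$ exactly if $c\subseteq U=\{v:\tau_v=\tau'_v\}$. Also,
$\sum_{c\subseteq U}|c|\le\sum_{v\in U}\deg(v)$. For independent uniform $\tau$ and
$\tau'$, we get
\[
\frac{\E[Z^2]}{\E[Z]^2}
=\E_{\tau,\tau'}\prod_{c\subseteq U}Q^{(s-1)|c|}
\le\E_{\tau,\tau'}\prod_{v\in U}Q^{(s-1)\deg(v)}
\le\prod_{v\in V}\bigl(1+Q^{-\deg(v)}\bigr)\le e^{|V|/Q}.
\]
Hence $\Pr[Z>0]\ge\E[Z]^2/\E[Z^2]\ge1-|V|/Q\ge1-0.01/M$.
\end{proof}

A \emph{slot} of a set $X$ of values is a pair $(a,c)$, where $a\in X$ and $c$ is a
scope containing $\pos(a)$. The number of slots is
$w(X)=\sum_{a\in X}\deg(\pos(a))$. The \emph{multiplicity} $\mu_X(a,c)$ is the
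number of legal tuples $\theta$ on $c$ with $a\in\theta\subseteq X$. The next lemma
says that in a small set, the average multiplicity can hardly exceed one.

\begin{lemma}\label{lem-sparse}
Except with probability at most $0.03/M$, every set $X$ of at most $2^d$ values
satisfies
\begin{equation}\label{eq-sparse}
\sum_{(a,c)}\mu_X(a,c)\le(1+4/s)\,w(X),
\end{equation}
where the sum is over the slots of $X$.
\end{lemma}

\begin{proof}
Fix a non-empty such $X$. The left-hand side is at most $Y=\sum|\theta|$, summed
over the kept tuples $\theta\subseteq X$. The set $X$ contains at most $|X|^r$
tuples of cardinality $r$, and $|X|\le Q/2$. Taking the product over all tuples in
$X$, we obtain
\[
\E\bigl[Q^{(s-2)Y}\bigr]\le\prod_{\theta\subseteq X}\bigl(1+Q^{-|\theta|}\bigr)
\le\exp\sum_{r\ge1}(|X|/Q)^r\le e.
\]
Since $s\ge8$, we have $(s-2)(1+4/s)\ge s+1$. By Markov's inequality,
\eqref{eq-sparse} fails for $X$ with probability at most $e\,Q^{-(s+1)w(X)}$. There
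are $|\Sigma|Q^{s\deg(v)}$ values at $v$. So the sum of these bounds over all
non-empty $X$ is at most
\[
e\Bigl(\prod_a\bigl(1+Q^{-(s+1)\deg(\pos(a))}\bigr)-1\Bigr)
\le e\bigl(e^{|V||\Sigma|/Q}-1\bigr)\le0.03/M.\qedhere
\]
\end{proof}

\subsection{Forcing growth}

Define the \emph{defect} of $X$ as $\delta(X)=\sum_{(a,c)}|\mu_X(a,c)-1|$, again
summing over its slots. A set of small defect yields a good assignment, with a loss
that does not depend on $|X|$.

\begin{lemma}\label{lem-cover}
If $\Gamma$ is far, then every non-empty set $X$ of values has
$\delta(X)\ge\gamma|X|/(40h^3\Delta)$.
\end{lemma}

\begin{proof}
In this proof, all tuples are legal and contained in $X$. Call a tuple $\theta$ on
$c$ \emph{clean} if $\mu_X(a,c)=1$ for all $a\in\theta$. Call $a\in X$ \emph{good}
if it lies in a clean tuple on each scope containing $\pos(a)$, and \emph{bad}
otherwise. A bad value has a slot of multiplicity $0$ or lies in a tuple that is
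not clean. A slot of multiplicity $\mu\ge2$ accounts for $\mu\le2(\mu-1)$ such
tuples, each with at most $2h+1$ values. So the fraction $\beta$ of bad values
satisfies
\begin{equation}\label{eq-beta}
\beta\le(4h+2)\,\delta(X)/|X|\le5h\,\delta(X)/|X|.
\end{equation}

\emph{Almost commuting permutations.} The clean tuples on edges in direction $e_i$
are pairwise disjoint. Let $\pi_i$ be the involution of $X$ that swaps the two
members of each of them and fixes all other values. By the definition of goodness:
\begin{quote}
$(*)$ If $a$ is good, then $\{a,\pi_ia\}$ is the unique tuple on
$\{\pos(a),\pos(a)+e_i\}$ that contains $a$.
\end{quote}
Suppose that $i\ne j$ and that $a$, $\pi_ia$ and $\pi_ja$ are good. Then $a$ lies in
a tuple on the square through $\pos(a)$ with directions $e_i,e_j$. Applying $(*)$ to
its four edges shows that the value opposite to $a$ equals both $\pi_j\pi_ia$ and
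$\pi_i\pi_ja$. Permutations preserve the uniform distribution on $X$, so
$\pi_i\pi_j$ and $\pi_j\pi_i$ differ on at most a fraction $3\beta$ of $X$.

For $g\in V$ let $\pi_g=\pi_h^{g_h}\cdots\pi_1^{g_1}$. For fixed $g$ and $i$, and
uniform $a\in X$, we have
\begin{align*}
\Pr[\pi_ga\text{ is bad}]&=\beta,\\
\Pr[\pos(\pi_ga)\ne\pos(a)+g]&\le h\beta,\\
\Pr[\pi_i\pi_ga\ne\pi_{g+e_i}a]&\le3h\beta.
\end{align*}
The second event requires one of the at most $h$ factors to be applied to a bad
value. For the third, $\pi_i\pi_g$ is turned into $\pi_{g+e_i}$ by fewer than $h$
swaps of adjacent factors and possibly the cancellation of $\pi_i^2$. Each swap
changes the product on at most a fraction $3\beta$ of $X$.

\emph{An assignment.} For $a\in X$ and $v\in V$, put
$\varphi_a(v)=\pi_{v+\pos(a)}\,a$. Call $v$ \emph{sound} for $a$ if $\varphi_a(v)$
is a good value at position $v$, and $\varphi_a(v+e_i)=\pi_i\varphi_a(v)$ for all
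$i$. If $a$ and $v$ are independent and uniform, then $g=v+\pos(a)$ is independent
of $a$. So $v$ is unsound with probability at most $(1+h+3h^2)\beta\le4h^2\beta$.
Fix an $a$ for which at most $4h^2\beta|V|$ vertices are unsound, and give each
variable $v$ the symbol of $\varphi_a(v)$.

Consider a constraint on $u$ and $u'$ whose route $c$ has only sound vertices. As
$\varphi_a(u)$ is good, it lies in a tuple $\theta$ on $c$. Suppose that $v$ and
$v+e_i$ lie in $c$ and that $\varphi_a(v)\in\theta$. The restriction of $\theta$ to
this edge is legal, so $(*)$ shows that $\theta$ contains
$\pi_i\varphi_a(v)=\varphi_a(v+e_i)$. Since $c$ is connected,
$\varphi_a(u')\in\theta$. As $\theta$ is legal, the constraint is satisfied.

Each unsound vertex lies on the routes of at most $\Delta$ constraints. Since
$\Gamma$ is far, \eqref{eq-beta} now gives
$\gamma M\le4h^2\beta|V|\Delta\le40h^3\Delta M\,\delta(X)/|X|$.
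\end{proof}

Say that $X'$ \emph{supports} $X$ if $X\subseteq X'$ and $\mu_{X'}(a,c)\ge1$ for
every slot $(a,c)$ of $X$.

\begin{lemma}\label{lem-growth}
Let $\Gamma$ be far, and suppose that the conclusion of Lemma \ref{lem-sparse}
holds. If $X'$ supports a non-empty set $X$ and $|X'|\le2^d$, then
$|X'|>(1+1/s)|X|$.
\end{lemma}

\begin{proof}
Suppose not. Then $|X'\setminus X|\le|X'|/s$, so the number $z$ of slots of $X'$
with multiplicity $0$ is at most $\Delta|X'|/s$. By \eqref{eq-sparse},
\[
\delta(X')=\sum_{(a,c)}\bigl(\mu_{X'}(a,c)-1\bigr)+2z
\le\frac{4w(X')}{s}+2z\le\frac{6\Delta|X'|}{s}<\frac{\gamma|X'|}{40h^3\Delta}.
\]
This contradicts Lemma \ref{lem-cover}.
\end{proof}

Support can be expressed by attacks. This gives the gadget behind both lower
bounds. Its small labelling has size linear in $d$, while its large labellings have
size exponential in $d$.

\begin{lemma}\label{lem-gadget}
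There is an integer constant $C_0$ such that the following holds with
$P=C_0\lceil\log M\rceil^{10}$. Given $\Gamma$ and $d\ge1$, a randomised algorithm
builds an acyclic framework $\G(\Gamma,d)$, with one argument called the
\emph{entry} and a set of other, unattacked arguments called \emph{exits}. Its
runtime and the number of arguments are at most $(M|\Sigma|2^d)^P$. Except with
probability at most $0.1/M$:
\begin{enumerate}
\item[(a)] if $\Gamma$ is satisfiable, some admissible labelling of size less than
$PMd$ labels the entry $\out$;
\item[(b)] if $\Gamma$ is far, every labelling that labels the entry $\out$ and is
admissible at all non-exits labels more than $2^d$ exits $\inn$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the routes and the kept tuples as above. (If the routes violate Lemma
\ref{lem-route}, give up and return an entry attacked by a single exit.) Let
$R=sd$. There is an argument $a_j$ for each value $a$ and each $0\le j\le R$. Every
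$a_0$ attacks the entry, and the arguments $a_R$ are the exits. For $0\le j<R$,
there are further arguments $\bar a_{j+1}$, $\theta_j$ and $(a,c)_j$, for all values
$a$, legal tuples $\theta$ and scopes $c\ni\pos(a)$. The remaining attacks are:
\begin{itemize}
\item $(a,c)_j$ attacks $a_j$;
\item $\theta_j$ attacks $(a,c)_j$ if $\theta$ is a tuple on $c$ and $a\in\theta$;
\item $\bar a_{j+1}$ attacks $\theta_j$ if $a\in\theta$;
\item $a_{j+1}$ attacks $\bar a_{j+1}$.
\end{itemize}
This framework is acyclic. There are at most $Q^{s\Delta+1}$ values, and hence
$Q^{O(s\Delta h)}=Q^{O(h^{10})}$ tuples. Since $Q=(M|\Sigma|2^d)^{O(1)}$, the bounds
on the runtime and the number of arguments hold for large $C_0$. Now assume the
conclusions of Lemmas \ref{lem-route}, \ref{lem-complete} and \ref{lem-sparse}.

For (a), let $X$ be the set from Lemma \ref{lem-complete}. For all $a\in X$ and all
tuples $\theta\subseteq X$, label the arguments $a_j$ and $\theta_j$ $\inn$, and the
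arguments $\bar a_j$ and $(a,c)_j$ $\out$. Label the entry $\out$ and everything else
$\undec$. This labelling is admissible and has size $O(\Delta|V|R)=O(h^9Md)$.

For (b), let $X_j$ be the set of values $a$ for which $a_j$ is $\inn$. The entry is
$\out$, so $X_0\ne\emptyset$. Let $j<R$ and let $(a,c)$ be a slot of $X_j$. Then
$(a,c)_j$ is $\out$, so $\theta_j$ is $\inn$ for some legal tuple $\theta\ni a$ on
$c$. For each $b\in\theta$, it follows that $\bar b_{j+1}$ is $\out$ and $b_{j+1}$ is
$\inn$. Thus $a\in\theta\subseteq X_{j+1}$, which shows that $X_{j+1}$ supports $X_j$.
If $|X_R|\le2^d$, then Lemma \ref{lem-growth} applies at every step and gives
$|X_R|>(1+1/s)^{sd}\ge2^d$, a contradiction.
\end{proof}

To obtain a valid input, we need a main argument that is certain to be in the
grounded extension. To \emph{close} a framework with an entry \emph{at scale}
$d\ge1$, add a main argument $A$ attacked only by the entry. Also add a directed
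path of $2^d+1$ new arguments, the last of which attacks the entry. Then $A\in\In$
and $k\le2^d+3$. An admissible labelling that labels $A$ $\inn$ labels the entry
$\out$. It either has the whole path in its domain, or labels one of the original
attackers of the entry $\inn$.

\subsection{Runtime}

We can now show that the runtime in Theorem \ref{th-alg2} is nearly optimal, and
that the exponential dependence on $k$ cannot be avoided.

\begin{theorem}\label{th-runtime}
Assume rETH. There is a constant $C$ such that the following hold for every
computable $f$, even when the input is restricted to acyclic frameworks.
\begin{enumerate}
\item No algorithm, given $\AF$, $A$ and $t\ge2$, has ratio $2^{k/t}$ and runs in
time $f(t,k)\,n^{O(t/\log^Ct)}$.
\item If $g$ is computable and $g(k)=2^{o(k)}$, then no algorithm always returns an
explanation for $A$ of size at most $g(k)$ in time $f(k)\,n^{O(1)}$.
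\end{enumerate}
\end{theorem}

\begin{proof}
Let $C=\zeta+20$, suppose that such an algorithm exists, and let $\Gamma$ be a CSP.
For part 1, put $t=2PM$ and take the least $d\ge1$ with $PMd\cdot2^{d/2}\le2^d$. For
part 2, take the least $d\ge1$ such that $g(k)\le2^d$ for all $k\le PMd$. In both
cases $d$ exists and is a computable function of $M$. In both cases the algorithm
returns an explanation of size at most $2^d$ whenever $k\le PMd$.

Close $\G(\Gamma,d)$ at scale $d$ and run the algorithm on the result. With
probability at least $0.9$, the conclusions of Lemma \ref{lem-gadget} hold. If
$\Gamma$ is satisfiable, then $k\le PMd$ and the output has size at most $2^d$. If
$\Gamma$ is far, then every explanation for $A$ contains the whole path or more than
$2^d$ exits. So the size of the output distinguishes the two cases.

We have $k\le2^d+3$ in any case, and $n\le f_1(M)|\Sigma|^P$ for some computable
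$f_1$. The total runtime is therefore $f_2(M)|\Sigma|^\eta$ with $f_2$ computable.
In part 1, $\eta=O(P+P^2M/\log^CM)$, and in part 2, $\eta=O(P)$. Both are
$O(M/\log^\zeta M)$, contrary to Theorem \ref{th-known}.
\end{proof}

For part 2, the earlier bound of \cite{GLRSW24} would already be enough.

\subsection{Minimality}

For a lower bound in terms of $n$, an explanation must be forced to use a large
part of the framework. We stack copies of the gadget and join consecutive levels by
random dispersers, a tool long used for amplifying gaps \cite{Zuc96}. The gadgets
become smaller as their copies become more numerous, so that no level is much
bigger than the last.

\begin{theorem}\label{th-ratio}
Assume rETH. No polynomial algorithm has ratio $n/2^{(\log\log n)^{13}}$ for all
sufficiently large $n$, even on acyclic frameworks.
\end{theorem}

\begin{proof}
Take a 3-SAT formula with a large number $N$ of variables. Let $\Gamma$ be the CSP
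given by part 1 of Theorem \ref{th-known}. By taking disjoint copies, we may assume
that $N\le M\le N^{O(1)}$. Put $b=\lceil\sqrt N\rceil$ and $b_0=0$. As long as
$b_i<b$, put
\[
d_i=\lceil(b-b_i)/P\rceil,\qquad b_{i+1}=b_i+d_i .
\]
Since $0\le b-b_{i+1}\le(1-1/P)(b-b_i)$, we reach $b_\ell=b$ for some
$\ell\le P\ln b+1=O(\log^{11}N)$. Also $\ell\le b\le M$.

\emph{Construction.} For $i<\ell$, build one gadget $\G(\Gamma,d_i)$, and let level
$i$ consist of $2^{b_i}$ copies of it. Level $\ell$ consists of $2^b$ copies of an
entry attacked by one unattacked argument. As $b_i+Pd_i\le b+P$, each level has at
most $W=2^b(2M|\Sigma|)^P$ arguments. Let $r=\lceil\log(40MW)\rceil$. For each exit
at a level $i<\ell$, choose $r$ copies at level $i+1$ independently and uniformly,
and let their entries attack this exit. Close the result at scale $b$, using the
entry at level $0$. The framework is acyclic, and
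$2^b\le n\le2^{b+O(\log^{11}N)}$.

Fix $i<\ell$ and write $K=2^{b_{i+1}}\ge2$. The probability that some $K/2$ exits at
level $i$ have all their attackers among some $K/2$ entries at level $i+1$ is at most
\[
W^{K/2}\,2^K\,2^{-rK/2}=(4W/2^r)^{K/2}\le0.1/M.
\]
So with probability at least $0.8$, this happens at no level and all $\ell$ gadgets
satisfy the conclusions of Lemma \ref{lem-gadget}. Assume that this is the case.

\emph{Satisfiable formulas.} Activate the copy at level $0$. In each active copy at a
level $i<\ell$, use the labelling of Lemma \ref{lem-gadget}(a), and activate the
copies whose entries attack its $\inn$ exits. In an active copy at level $\ell$,
label the entry $\out$ and its attacker $\inn$. Label $A$ $\inn$ and everything else
$\undec$. This labelling is admissible. Each active copy contributes at most $PMb$
arguments and activates at most $PMbr$ copies. Hence
\[
k\le(2PMbr)^{\ell+1}=2^{O(\log^{12}N)}.
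\]

\emph{Unsatisfiable formulas.} Consider an admissible labelling that labels $A$
$\inn$ and does not have the whole path in its domain. Call a copy active if its
entry is $\out$. Lemma \ref{lem-gadget}(b) applies to every active copy at a level
$i<\ell$, and the copy at level $0$ is active. If at least half of the copies at
level $i<\ell$ are active, then at least $2^{b_i+d_i}/2=K/2$ exits at that level are
$\inn$. Their attackers are $\out$, so more than half of the copies at level $i+1$
are active. By induction, at least $2^{b-1}$ entries at level $\ell$ are $\out$. As
the path is longer than that, $k\ge2^{b-1}$.

Finally, $\log\log n\ge\frac12\log N$. On a satisfiable formula, an algorithm with
the stated ratio would thus return an explanation of size at most
\[
2^{\,b+O(\log^{12}N)-(\frac12\log N)^{13}}<2^{b-1}.
\]
This would decide 3-SAT in randomised time $2^{O(\sqrt N)}$, contrary to rETH.
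\end{proof}

\section{Discussion}\label{sec-discussion}

The hardness of constant-factor approximation leaves room for guarantees on the
size of strongly admissible labellings, and such a guarantee is available in linear
time (Theorem \ref{th-alg3}). The guarantees are far weaker than the benchmark
results of \cite{CH22}. Under rETH this is unavoidable: polynomial time suffices for
the ratio $(1+\varepsilon)^k$ for every fixed $\varepsilon>0$, but not for any
computable ratio $2^{o(k)}$ (Theorems \ref{th-alg2} and \ref{th-runtime}). As the
hard frameworks are acyclic, the difficulty comes from deciding which defenders to
share, and does not depend on circular defence.

Our upper bounds concern the size of labellings, which counts the $\out$ arguments.
We do not claim them for the cardinality of strongly admissible sets, and we have run
no experiments. Two quantitative gaps remain. One is the power of $\log t$ between
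Theorems \ref{th-alg2} and \ref{th-runtime}. The other is the power of $\log\log n$
between Theorems \ref{th-alg3} and \ref{th-ratio}; in particular, we do not know
whether the ratio $n/\log^2n$ can be achieved in polynomial time. It would also be of
interest to obtain the lower bounds by deterministic reductions.

\end{document}
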